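# Gradient learning with scale-free memory in angle-bounded non-monotone games. Global stability and bounds on the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient learning with a power-law memory of exponent $\gamma$ is studied in Lipschitz games that have an equilibrium but need not be monotone. Increments of the game operator, constraints included, are assumed to make an angle of cosine at least $-\rho$ with increments of the strategy profile, where $\rho<1$. This class contains linearized rock-paper-scissors networks and all $P_*(\kappa)$ games. Linear theory puts the instability boundary at $\gamma_c=(2/\pi)\arccos\rho$. For a small constant step and $\gamma$ below an explicit value $\gamma_*>\gamma_c/\sqrt2$, the equilibrium residual is proved to tend to zero from every initial profile. If the memory is cut off at a time matched to the horizon $n$, the last iterate has residual $O((\ln n/n)^\gamma)$, independently of the dimension. No deterministic method that only evaluates the operator has a dimension-free rate better than $n^{-\gamma_c}$. For unconstrained affine games and for nonlinearly distorted monotone games every $\gamma<\gamma_c$ is admissible, so there the instability boundary is exactly the optimal convergence exponent. For the whole class the optimal exponent is located only within a factor $\sqrt2$.

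## 1 Introduction

Agents that adapt by reinforcement are studied in statistical physics, economics and machine learning alike, and they often fail to settle. Cyclic interactions produce oscillations and chaos [2]. No uncoupled dynamics whose state is the current strategy profile reaches equilibrium in all games [3]. It is therefore natural to ask which games become learnable when the agents have memory, and how fast.

Lubashevsky and Kanemoto [1] proposed to weight a reward of age $t$ by $t^{\gamma-1}$, with $0<\gamma<1$. They considered rock-paper-scissors systems in which a parameter $\epsilon$ rewards equal choices, and found the instability boundary

$$\gamma_c=\frac2\pi\arctan\frac{\sqrt3}{\epsilon}.\tag{1}$$

This instance of Matignon's criterion [4] involves only the arguments of the eigenvalues. A single memory kernel can thus stabilize unstable modes of widely different strengths. The criterion is local, however, and the simulations in [1] showed sustained oscillations below the boundary.

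The purpose of the present paper is to find a global nonlinear counterpart of this criterion, and to show that $\gamma_c$ also limits the speed of learning. We replace the Boltzmann choice of [1] by Euclidean projection, as is usual for continuous strategies. No global statement about the Boltzmann model is made.

#### Monotone games and beyond

Let $F$ be the $L$-Lipschitz operator formed by the negative payoff gradients. In monotone games, where $\langle\Delta F,\Delta x\rangle\ge0$, anchored methods attain the optimal residual $O(1/n)$ [5,6]. Power-law step sizes have also been used recently to accelerate min-max optimization [7].

The principal extensions beyond monotonicity assume $\langle\Delta F,\Delta x\rangle\ge-\varrho|\Delta F|^2$, for all pairs or relative to a solution [8,9]. They now cover $\varrho<1/L$ [10]. Related results treat semimonotone operators [11] and weighted Minty conditions [12]. An inequality with a fixed $\varrho$ singles out a scale: an eigenvalue with $\operatorname{Re}\mu=-\rho|\mu|$ requires $\varrho\ge\rho/|\mu|$. So the range $\varrho<1/L$ already excludes two independent rock-paper-scissors pairs, with $\epsilon>0$, whose stakes differ enough.

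We assume instead the scale-free inequality

$$\langle\Delta F,\Delta x\rangle\ge-\rho\,|\Delta F|\,|\Delta x|,\qquad\rho<1 .$$

Such angle bounds appear in feedback and circuit theory [13,14]. They also hold for the $P_*(\kappa)$ complementarity problems, which are normally solved by interior-point methods [15]. We know of no earlier dimension-free rate for this nonlinear class. The small-angle theorem of [13] does not give one. On signals with two well-separated frequencies, the angle between a signal and its fractional derivative approaches $\pi/2$, which leaves no room for $\rho>0$.

The main result, Theorem 1, is that scale-free memory solves every such game that has an equilibrium, at a dimension-free polynomial rate. The proof applies the angle inequality separately on each time scale. It uses three ideas from control theory: Zames–Falb multipliers [16], their exponential weighting [17], and causal continuation [18]. The lower bound, Theorem 2, adapts the classical conformal-mapping and resisting-oracle arguments for linear problems [19–21]. For affine operators the exponent $\gamma_c$ belongs to that classical theory. The nonlinear upper bounds are the principal contribution here.

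## 2 Agent memory and gradient learning

### 2.1 Multiagent system

Each agent $a$ chooses $x_a$ from a nonempty closed convex set $X_a$ in a Euclidean space and receives the payoff $R_a(x)$. Put $X=\prod_aX_a$ and $F=(-\nabla_{x_a}R_a)_a$. The operator $F$ is assumed $L$-Lipschitz on $X$. Let $\Pi$ be the projection onto $X$, let $\mathcal N(x)$ be the normal cone, and define

$$\mathcal G=\{(x,F(x)+\nu):x\in X,\ \nu\in\mathcal N(x)\},\qquad \operatorname{res}(x)=\min\{|g|:(x,g)\in\mathcal G\}.$$

An *equilibrium* is a point with zero residual. If each $R_a$ is concave in $x_a$, the equilibria are the Nash equilibria, and agent $a$ can gain at most $\operatorname{res}(x)\operatorname{diam}X_a$ by deviating from $x$.

### 2.2 Memory model and governing equation

For $0<\gamma<1$ define weights by $(1-z)^\gamma=1-\sum_{k\ge1}w_kz^k$. They are positive and decreasing, and

$$\sum_{k\ge n}w_k=\prod_{j=1}^{n-1}\Big(1-\frac\gamma j\Big)\le n^{-\gamma}.\tag{2}$$

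Fix a memory capacity $T\in[2,\infty]$, put $r=e^{-1/T}$, and choose a step $\eta>0$. Starting from $x_0\in X$, the agents follow the rule

$$y_n=x_0+\sum_{k=1}^{n-1}w_kr^{2k}(x_{n-k}-x_0)-\eta F(x_{n-1}),\qquad x_n=\Pi(y_n).\tag{3}$$

Each agent needs only its own past strategies and one value of its own gradient per step. The vector $g_n=F(x_n)+(y_n-x_n)/\eta$ satisfies $(x_n,g_n)\in\mathcal G$, so $\operatorname{res}(x_n)\le|g_n|$.

Without constraints, (3) is equivalent to

$$x_n=x_0-\eta\sum_{k=0}^{n-1}K_k\,e^{-2k/T}F(x_{n-1-k}),\qquad K_k=\frac{\Gamma(k+\gamma)}{\Gamma(\gamma)\,k!}\sim\frac{k^{\gamma-1}}{\Gamma(\gamma)} .$$

For $T=\infty$ this is the reward accumulation of [1] in Grünwald–Letnikov form. For finite $T$ we cut the kernel off exponentially, whereas [1] crosses over to a steeper power law.

### 2.3 Angle-bounded interaction

Let $0\le\rho<1$. The game is called *$\rho$-angle-bounded* if the difference $(\Delta x,\Delta g)$ of any two points of $\mathcal G$ satisfies

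$$\langle\Delta g,\Delta x\rangle\ge-\rho\,|\Delta g|\,|\Delta x| .\tag{4}$$

Expanding the square shows that (4) implies

$$|\Delta g+\lambda\Delta x|\ge\lambda\sqrt{1-\rho^2}\,|\Delta x|\qquad(\lambda>0).\tag{5}$$

Throughout, $\gamma_c=(2/\pi)\arccos\rho$. There are three families of examples.

**Distorted monotone games.** Suppose that maps $E_1,E_2$ have Lipschitz constants at most $\sin\phi_1,\sin\phi_2$, where $\phi_i\ge0$ and $\phi_1+\phi_2=\arcsin\rho$. Suppose also that on $\mathcal G$

$$\big\langle\Delta x+\Delta E_1(x),\ \Delta g+\Delta E_2(g)\big\rangle\ge0 .\tag{6}$$

We then call the game *$\rho$-distorted monotone*. An unconstrained example is $F=(I+E_2)^{-1}\circ G\circ(I+E_1)$ with $G$ monotone. Here actions are executed, and marginal payoffs perceived, with nonlinear errors unknown to the agents. A relative perturbation of size $\sin\phi$ turns a vector by at most $\phi$, so (6) implies (4).

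**Normal affine games and rock-paper-scissors networks.** Let $F(x)=Bx-b$ without constraints. Let $B$ be normal, with spectrum in the sector $|\arg z|\le\pi/2+\phi$, where $\sin\phi=\rho$. On each invariant plane, suitably oriented, $B$ is multiplication by a number $z$ with $\operatorname{Im}z>0$. Put $I+E_1=e^{i\phi}\cos\phi$ on these planes, $E_1=0$ on the real eigenlines, and $E_2=0$. Then (6) holds, so the game is $\rho$-distorted monotone.

The linearization of the system in [1], on any network with symmetric couplings and a common $\epsilon$, is normal. Its eigenvalues are real multiples of $\epsilon\pm i\sqrt3$. Hence one can take $\rho=\epsilon/\sqrt{3+\epsilon^2}$, and $\gamma_c$ coincides with (1).

**$P_*(\kappa)$ games.** Put $t_a=\langle\Delta x_a,\Delta F_a\rangle$. The $P_*(\kappa)$ condition [15] is

$$(1+4\kappa)\sum_{t_a>0}t_a+\sum_{t_a<0}t_a\ge0 .$$

Equivalently, $\sum_a(t_a+\rho|t_a|)\ge0$ with $\rho=2\kappa/(1+2\kappa)$. Adding normal vectors can only increase each $t_a$, and $t+\rho|t|$ is increasing in $t$. The Cauchy–Schwarz inequality then gives (4), for arbitrary constraints $X_a$.

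This family contains the linear complementarity problems with sufficient matrices, and so all those with $P$-matrices [15,22]. It also contains the uniform $P$-games [23], defined by $\max_at_a\ge m|\Delta x|^2$ with $m>0$. For these, $\sum_a|t_a|\le L|\Delta x|^2$ allows $\rho=\max(0,1-2m/L)$.

## 3 Stability and convergence rate

### 3.1 Global stability analysis

Let $\gamma_*\in(0,1]$ be the unique root of

$$(1-\gamma^2)\cos^3\frac{\pi\gamma}2=\rho^2 .\tag{7}$$

The product formula for the cosine gives $\cos(\pi\gamma/2)<1-\gamma^2$ for $0<\gamma<1$. So $\rho\le\cos^2(\pi\gamma/2)$ implies $\gamma<\gamma_*$. Since $-u^{-2}\ln\cos u$ increases on $(0,\pi/2)$, we also have $\cos u\le\cos^2(u/\sqrt2)$. Therefore

$$\gamma_c/\sqrt2<\gamma_*\le\gamma_c .$$

For the value $\epsilon=0.25$ used in [1], $\rho=1/7$, $\gamma_c\approx0.909$ and $\gamma_*\approx0.762$.

Put $\tilde\rho=\rho$ if the game is $\rho$-distorted monotone, or affine and unconstrained. Otherwise put $\tilde\rho=\rho\,[(1-\gamma^2)\cos(\pi\gamma/2)]^{-1/2}$. The stability margin is

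$$\delta=\cos(\pi\gamma/2)-\tilde\rho .$$

It is positive exactly when $\gamma<\gamma_c$ in the first case, and when $\gamma<\gamma_*$ in the second.

**Theorem 1.** *Let an $L$-Lipschitz, $\rho$-angle-bounded game have an equilibrium within distance $d$ of $x_0$. Let $0<\gamma<\gamma_*$. If the game is $\rho$-distorted monotone, or affine and unconstrained, any $0<\gamma<\gamma_c$ is allowed. Let $0<\eta\le\delta/(32L)$. Then rule (3) satisfies*

$$\Big(\sum_{n\ge1}|g_n|^{2/\gamma}\Big)^{\gamma/2}\le\frac{Cd}\eta\qquad\text{for }T=\infty,\tag{8}$$

$$|g_n|\le\frac{Cd}\eta\big(T^{-\gamma}+e^{-n/T}\big)\qquad\text{for }2\le T<\infty,\tag{9}$$

*where $C$ depends only on $\gamma$ and $\rho$.*

The proof is in Appendix A. By (8), purely scale-free memory drives the residual of the current profile to zero. If $X$ is bounded, the distance to the set of equilibria tends to zero as well, by compactness.

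For a given horizon $n\ge2$, take $T=n/\ln n$ and $\eta=\delta/(32L)$. Then (9) gives

$$\operatorname{res}(x_n)\le C'Ld\,\Big(\frac{\ln n}n\Big)^{\gamma}.\tag{10}$$

The logarithm can be absorbed by using a slightly larger admissible $\gamma$. For example, in every Lipschitz $P_*(\kappa)$ game that has an equilibrium, with $\kappa>0$, the rule attains the residual $O(Ld\,n^{-\beta})$ with

$$\beta=\frac2\pi\arctan\frac1{\sqrt{2\kappa}} .$$

In a uniform $P$-game the distance to the equilibrium is at most $\operatorname{res}(x)/m$. Restarting (3) after a sufficiently large fixed number of steps then halves this distance each time, so the convergence is geometric.

### 3.2 The instability boundary as a speed limit

Consider any deterministic method that evaluates $F$ at $n$ adaptively chosen points and then names a profile. It may be centralized and may use unlimited memory and computation.

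**Theorem 2.** *Let $0\le\rho<1$, $n\ge1$ and $L,d>0$. For every such method there is an unconstrained two-agent game, of a finite dimension depending on $n$, on which the named profile has residual at least*

$$\frac{\sqrt{1-\rho^2}}{10e}\,Ld\,(n+1)^{-\gamma_c}.$$

*The game is $L$-Lipschitz, affine and $\rho$-distorted monotone. Each payoff is concave in the agent's own strategy, and the equilibrium lies at distance $d$ from the origin.*

The proof is in Appendix B. Define the *optimal exponent* of a class as the supremum of those $\beta$ for which some deterministic method guarantees the residual $CLd\,n^{-\beta}$, with $C$ independent of the dimension. Theorems 1 and 2 give the following.

**Corollary.** *The optimal exponent equals $\gamma_c$ for $\rho$-distorted monotone games, and for unconstrained affine $\rho$-angle-bounded games. For all $\rho$-angle-bounded games it lies in $[\gamma_*,\gamma_c]$.*

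### 3.3 Instability modes

#### 3.3.1 Exponents above the boundary

Take $F(x)=\mu x$ on $\mathbb C=\mathbb R^2$ and $T=\infty$. Rule (3) gives

$$\sum_{n\ge1}(x_n-x_0)z^n=-\frac{\eta\mu z\,x_0}{(1-z)\,[(1-z)^\gamma+\eta\mu z]} .$$

If $\gamma>\gamma_c$, there are points $z$ in the unit disc, arbitrarily close to 1, at which $(1-z)^\gamma/z$ has argument $\pi\gamma_c/2$. Put $\eta\mu=-(1-z)^\gamma/z$. The game is then $\rho$-distorted monotone, and the pole at $z$ makes the trajectory unbounded for $x_0\ne0$. So Theorem 1 cannot be extended to any $\gamma>\gamma_c$.

#### 3.3.2 Finite memory

Applied to $F(x)=\mu x$, a time-invariant linear rule with finitely many stored vectors takes the form $Z_{n+1}=M(\mu)Z_n$, where the matrix $M$ is analytic at $\mu=0$. If the rule can rest at any profile when $F=0$, then $M(0)$ has the eigenvalue 1. The gradient, momentum, optimistic, extragradient and proximal methods with constant parameters are all of this type.

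**Proposition 1.** *For every such rule and every $\rho>0$, there are arbitrarily small $\mu\ne0$ for which $F(x)=\mu x$ is $\rho$-angle-bounded and $M(\mu)$ has spectral radius at least 1.*

*Proof.* Let $h(\mu)$ be the product of the eigenvalues of $M(\mu)$ that tend to 1 as $\mu\to0$. It is analytic near zero, and $h(0)=1$. If $h\equiv1$, there is nothing more to prove. Otherwise $\ln h=c\mu^k(1+o(1))$ with $c\ne0$ and $k\ge1$. The admissible sector $|\arg\mu|\le\pi/2+\arcsin\rho$ has opening greater than $\pi$. It therefore contains a ray on which $\operatorname{Re}(c\mu^k)>0$, and on this ray $|h|>1$ for small $\mu$. ∎

#### 3.3.3 Subcritical oscillations

For general nonlinear interactions the linear criterion does not exclude sustained oscillations. This parallels the subcritical mode observed in [1].

**Proposition 2.** *For every $\gamma\in(0,1)$ there are $L$ and $\rho<\cos(\pi\gamma/2)$ with the following property. For each small $\eta$, some $L$-Lipschitz, $\rho$-angle-bounded operator on $\mathbb R^6$ has a unique zero, and yet the rule with infinite prehistory,*

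$$x_n=\sum_{k\ge1}w_kx_{n-k}-\eta F(x_{n-1}),\qquad n\in\mathbb Z,$$

*has a solution at a constant positive distance from that zero.*

*Proof.* Identify $\mathbb R^6$ with $\mathbb C^3$ and fix a small $\theta>0$. Put $b_j=-j^\gamma e^{i(\pi\gamma/2+\theta)}$ for $j=1,2,3$, and $B=\operatorname{diag}(b_j)$. Let $\xi_j$ be the projection of the $j$th coordinate of $x$ onto the unit disc. With $\omega=\eta^{1/\gamma}$, define

$$F(x)=Bx+(c_1\xi_3\bar\xi_2,\ c_2\xi_3\bar\xi_1,\ c_3\xi_1\xi_2),\qquad c_j=-\eta^{-1}e^{ij\omega}(1-e^{-ij\omega})^\gamma-b_j .$$

Then $x_n=(e^{i\omega n},e^{2i\omega n},e^{3i\omega n})$ is a solution. For small $\eta$ we have $|c_j|\le4\theta$.

It remains to check the angle. Put $u=\Delta x/|\Delta x|$ and $\Delta F/|\Delta x|=Bu+e$. Let $u_j$ be the largest component of $u$ in modulus, and put $\sigma^2=1-|u_j|^2$. The $j$th nonlinear term does not depend on the $j$th coordinate, so $|e|\le C\theta$ and $|e_j|\le C\theta\sigma$. Here the constants depend only on $\gamma$. With $\rho'=\cos(\pi\gamma/2+\theta)$,

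$$\langle Bu,u\rangle+\rho'|Bu|=\rho'\Big[\Big(\sum_kk^{2\gamma}|u_k|^2\Big)^{1/2}-\sum_kk^\gamma|u_k|^2\Big]\ge c\sigma^2 .$$

The last inequality holds because the variance of $k^\gamma$ under the weights $|u_k|^2$ is at least a constant times $\sigma^2$.

The vector $v=u+\rho'Bu/|Bu|$ is bounded, and its components other than the $j$th are $O(\sigma)$. By convexity of the norm,

$$\langle Bu+e,u\rangle+\rho'|Bu+e|\ge c\sigma^2+\langle e,v\rangle\ge c\sigma^2-C\theta\sigma\ge-C'\theta^2 .$$

Also $|Bu+e|\ge1/2$, so the origin is the only zero of $F$. Thus (4) holds with $\rho=\rho'+2C'\theta^2$, which is less than $\cos(\pi\gamma/2)$ for small $\theta$. ∎

## 4 Conclusion

The sector criterion for learning with scale-free memory has a global counterpart for projected gradient learning. In every Lipschitz angle-bounded game with an equilibrium, independent agents drive the residual to zero, provided that $\gamma<\gamma_*$ and the step is small. With a memory capacity matched to the horizon, the convergence exponent is the memory exponent.

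The linear instability boundary $\gamma_c$ bounds the dimension-free exponent of every deterministic method that evaluates the operator. For distorted monotone games and unconstrained affine games, scale-free memory comes arbitrarily close to this bound.

Two questions remain open. One is the exact optimal exponent in $[\gamma_*,\gamma_c]$ for general angle-bounded games. The other is whether a criterion of the same explicit form holds for Boltzmann choice.

## Appendix A: Proof of Theorem 1

Until the last paragraph $T$ is finite, so $1/2<r<1$. The letter $C$ denotes constants depending only on $\gamma$ and $\rho$.

#### The reference point

For each $\lambda>0$ and each vector $p$, there is exactly one $(x,g)\in\mathcal G$ with $g+\lambda x=p$. We write $x=J_\lambda(p)$. Uniqueness follows from (5), which also bounds the Lipschitz constant of $J_\lambda$ by $1/(\lambda\sqrt{1-\rho^2})$.

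For $\lambda>L$, existence follows by iterating the contraction $x\mapsto\Pi((p-F(x))/\lambda)$. If $J_\lambda$ exists and $|\lambda-\lambda'|<\lambda\sqrt{1-\rho^2}$, the contraction $x\mapsto J_\lambda(p+(\lambda-\lambda')x)$ yields $J_{\lambda'}$. Repeating this step reaches every positive value.

Take $\lambda=(1-r^2)^\gamma/\eta$ and put

$$\bar x=J_\lambda(\lambda x_0),\qquad\bar g=\lambda(x_0-\bar x),\qquad\bar\nu=\bar g-F(\bar x)\in\mathcal N(\bar x).$$

An equilibrium $x^*$ satisfies $x^*=J_\lambda(\lambda x^*)$. Hence

$$|x_0-\bar x|\le Cd,\qquad|\bar g|\le Cd\,T^{-\gamma}/\eta .\tag{A.1}$$

#### An inequality across time scales

For any sequence $(x_n,g_n)\in\mathcal G$, $n\ge1$, put

$$U_n=r^{-n}(x_n-\bar x),\qquad V_n=\eta r^{-n}(g_n-\bar g),\qquad W_n=\eta r^{-n}\big(F(x_n)-F(\bar x)\big).$$

For $n\le0$ set all three equal to zero, which corresponds to the point $(\bar x,\bar g)$ of $\mathcal G$.

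For a parameter $s\in[0,r]$ let $\ell(\omega)=|1-se^{-i\omega}|$. In terms of Fourier series, define for square-summable sequences

$$\langle U,V\rangle_b=\operatorname{Re}\int_{-\pi}^{\pi}\ell^{\,b}\,\langle\hat U,\hat V\rangle\,\frac{d\omega}{2\pi},\qquad\|U\|_\pm^2=\langle U,U\rangle_{1\pm\gamma}.$$

The ordinary $\ell^2$ norm is written $\|\cdot\|$.

**Lemma.** *If $U$ and $V$ are square-summable, then*

$$\langle U,V\rangle_1\ge-\tilde\rho\,\|U\|_+\|V\|_-,\qquad\|W\|_+\le\eta L\|U\|_+ .\tag{A.2}$$

*Proof.* Since $\ell^2=1+s^2-2s\cos\omega$, the Fourier coefficients $p_t(k)$ of $e^{-t\ell^2}$ are nonnegative and even in $k$. Since $s\le r$,

$$m_t:=\sum_kp_t(k)r^k=e^{-t(1-sr)(1-s/r)}\le1 .$$

Let $\mathcal E_t$ be the bilinear form with Fourier multiplier $1-e^{-t\ell^2}$. Put $u_n=r^nU_n$ and $v_n=r^nV_n$. Expanding the products verifies the identity

$$\mathcal E_t(U,V)=\frac12\sum_{n,k}p_t(n-k)\,r^{-n-k}\langle u_n-u_k,\,v_n-v_k\rangle+(1-m_t)\sum_nr^{-2n}\langle u_n,v_n\rangle .\tag{A.3}$$

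All coefficients are nonnegative, and each inner product compares two points of $\mathcal G$. Furthermore, for $0<b<2$,

$$\int_0^\infty\mathcal E_t(U,V)\,t^{-1-b/2}\,dt=c_b\langle U,V\rangle_b,\qquad c_b=\frac2b\,\Gamma\Big(1-\frac b2\Big).\tag{A.4}$$

The bound for $W$ follows by applying the Lipschitz condition to each term of (A.3) and using (A.4).

*General case.* By (4), (A.3) and the Cauchy–Schwarz inequality,

$$\mathcal E_t(U,V)\ge-\rho\,\big[t^{-\gamma/2}\mathcal E_t(U,U)\big]^{1/2}\big[t^{\gamma/2}\mathcal E_t(V,V)\big]^{1/2}.$$

Integrate against $t^{-3/2}dt$ and apply Cauchy–Schwarz again. This gives

$$c_1\langle U,V\rangle_1\ge-\rho\sqrt{c_{1+\gamma}c_{1-\gamma}}\;\|U\|_+\|V\|_- .$$

Now $c_1^2=4\pi$, and the reflection formula for the gamma function gives

$$c_{1+\gamma}c_{1-\gamma}=\frac{4\pi}{(1-\gamma^2)\cos(\pi\gamma/2)} .$$

This proves (A.2).

For the two special cases, consider $\mathbf u=\ell^{(1+\gamma)/2}\hat U$ and $\mathbf v=\ell^{(1-\gamma)/2}\hat V$ as elements of the real Hilbert space $L^2$. The claim is that the cosine of their angle is at least $-\rho$.

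*Distorted monotone case.* Put

$$U'_n=r^{-n}\big(E_1(x_n)-E_1(\bar x)\big),\qquad V'_n=\eta r^{-n}\big(E_2(g_n)-E_2(\bar g)\big)$$

for $n\ge1$, extend by zero, and form $\mathbf u',\mathbf v'$ in the same way. By (A.3), (A.4) and (6),

$$\|\mathbf u'\|\le\sin\phi_1\,\|\mathbf u\|,\qquad\|\mathbf v'\|\le\sin\phi_2\,\|\mathbf v\|,\qquad\langle\mathbf u+\mathbf u',\mathbf v+\mathbf v'\rangle\ge0 .$$

So the angle between $\mathbf u$ and $\mathbf v$ is at most $\pi/2+\phi_1+\phi_2$.

*Unconstrained affine case.* Here $\hat V=\eta B\hat U$. By Cauchy–Schwarz, (4) extends to complex vectors as $\operatorname{Re}\langle B\xi,\xi\rangle\ge-\rho|B\xi||\xi|$. Apply this at each frequency and integrate. ∎

#### The energy estimate

Let $S$ be the unit delay, $(SU)_n=U_{n-1}$. For an input $f$ supported on $n\ge1$, consider the auxiliary system

$$(1-sS)^\gamma U+V=f+(1-S/r)W .\tag{A.5}$$

Its $n$th equation is equivalent to

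$$x_n+\eta\nu_n=\bar x+\eta\bar\nu+r^n\Big(f_n+\sum_{k\ge1}w_ks^kU_{n-k}-W_{n-1}/r\Big),\qquad\nu_n\in\mathcal N(x_n),$$

where $\nu_n=g_n-F(x_n)$. Thus $x_n$ is the projection of a vector determined by $f_n$ and the past. So (A.5) has a unique solution, and it depends causally on $f$.

Suppose for now that $f,U\in\ell^2$. Then $W,V\in\ell^2$ as well. Let $e$ denote the right-hand side of (A.5). Since $r-s\le\ell$, we have

$$|1-e^{-i\omega}/r|=|1-re^{-i\omega}|/r\le4\ell .$$

Using $\ell\le2$ and (A.2), we obtain

$$\|e\|_-\le\|f\|_-+8\|W\|_+\le\|f\|_-+\frac\delta4\|U\|_+ .$$

The symbol $(1-se^{-i\omega})^\gamma$ has modulus $\ell^\gamma$, and its argument lies in $[-\pi\gamma/2,\pi\gamma/2]$. In particular $\|V\|_-\le\|U\|_++\|e\|_-$. Pair (A.5) with $U$ in $\langle\cdot,\cdot\rangle_1$ and use (A.2):

$$\cos\frac{\pi\gamma}2\,\|U\|_+^2\le\|U\|_+\|e\|_-+\tilde\rho\,\|U\|_+\big(\|U\|_++\|e\|_-\big).$$

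Hence $\delta\|U\|_+\le2\|e\|_-$. Combining these bounds gives

$$\|U\|_+\le\frac4\delta\|f\|_-,\qquad\|V\|_-\le\frac6\delta\|f\|_- .\tag{A.6}$$

#### Square-summability

We show that $f\in\ell^2$ implies $U\in\ell^2$ for every $s\in[0,r]$. For $s=0$, nonexpansiveness of the projection gives $|U_n|\le|f_n|+2\eta L|U_{n-1}|$, which suffices.

Suppose the implication holds at some $s$. Since $1-r\le\ell\le2$, estimate (A.6) gives $\|U\|\le A\|f\|$, with $A$ independent of $s$. By causality, $\|P_NU\|\le A\|P_Nf\|$ for every input, where $P_N$ is truncation to $n\le N$.

The map $s\mapsto D_s=(1-sS)^\gamma$ is uniformly continuous on $[0,r]$ in operator norm. Choose $s'$ with $\|D_s-D_{s'}\|\le1/(2A)$. The solution at $s'$ solves the system at $s$ with input $f+(D_s-D_{s'})U$. Therefore

$$\|P_NU\|\le A\|f\|+\tfrac12\|P_NU\|$$

for all $N$, and so $U\in\ell^2$. Finitely many such steps reach $s=r$.

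#### The actual trajectory

Subtract $\bar x$ in (3) and use $\eta\bar g=(1-r^2)^\gamma(x_0-\bar x)$. The result is (A.5) with $s=r$ and

$$f_n=a_n(x_0-\bar x)-\mathbf 1_{n=1}\,\frac\eta r\big(F(x_0)-F(\bar x)\big),\qquad a_n=r^n\sum_{j\ge0}w_{n+j}r^{2j}.$$

The sequence $a_n$ is decreasing, and $a_n\le r^nn^{-\gamma}$ by (2). Direct summation gives $|\hat a|\le C(1-r)^{\gamma-1}$. Splitting the series at $n\approx1/|\omega|$ and summing the tail by parts gives $|\hat a|\le C|\omega|^{\gamma-1}$.

Since $|\omega|/\pi\le\ell\le1-r+|\omega|$, it follows that $|\hat a|\le C\ell^{\gamma-1}$ and

$$\|a\|_-^2\le C\int_{-\pi}^{\pi}\ell^{\gamma-1}\,d\omega\le C .$$

By (A.1), $\|f\|_-\le Cd$. Then (A.6) gives $\|V\|_-\le Cd$, uniformly in $T$.

Put $Y=(1-rS)^{(1-\gamma)/2}V$, so that $\|Y\|=\|V\|_-$. The binomial series for the inverse operator gives

$$|V_n|\le C\sum_{k\ge0}(k+1)^{-(1+\gamma)/2}|Y_{n-k}| .$$

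The discrete Hardy–Littlewood inequality [24] states that convolution with $(k+1)^{-\beta}$ is bounded from $\ell^p$ to $\ell^q$ when $1<p<q<\infty$ and $1/q=1/p+\beta-1$. With $p=2$ and $q=2/\gamma$ it yields

$$\Big(\sum_{n\ge1}\big(r^{-n}|g_n-\bar g|\big)^{2/\gamma}\Big)^{\gamma/2}\le\frac{Cd}\eta .\tag{A.7}$$

Together with (A.1), this proves (9).

Finally let $T\to\infty$. For fixed $n$, the vector $g_n$ depends continuously on $r\le1$, while $\bar g\to0$ by (A.1). Fatou's lemma turns (A.7) into (8). ∎

## Appendix B: Proof of Theorem 2

By scaling, it suffices to treat $L=1$ and $d=\sqrt2$. Put $\alpha=\arccos\rho=\pi\gamma_c/2$.

#### A hard spectrum

Define

$$\psi(\zeta)=\frac{(1-\zeta)^{\gamma_c}(1+\zeta)^{2-\gamma_c}}{10\,\zeta},\qquad\zeta_0=\frac n{n+1},\qquad\lambda=\psi(\zeta_0).$$

Then $(n+1)^{-\gamma_c}/10\le\lambda\le1/2$. On the unit circle $|\psi|\le2/5$, and the nonzero values of $\psi$ have argument $\pm\alpha$.

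Let $p$ be a polynomial of degree at most $n$ with $p(0)=1$. The function $\zeta^np(\lambda-\psi(\zeta))$ is analytic in the unit disc and continuous on its closure. At $\zeta_0$ it equals $\zeta_0^n\ge1/e$. The Poisson formula and the Cauchy–Schwarz inequality give

$$\int|p(\lambda-\psi)|^2\,d\varpi\ge e^{-2},$$

where $\varpi$ is the harmonic measure of the circle seen from $\zeta_0$.

These integrals involve only finitely many moments of $-\psi$. By Carathéodory's theorem, those moments are matched by a probability measure with weights $\pi_1,\dots,\pi_J$ at finitely many boundary values $z_1,\dots,z_J$ of $-\psi$.

On $\mathbb C^J=\mathbb R^{2J}$ put

$$Z=\operatorname{diag}(z_j),\qquad B=\lambda+Z,\qquad\xi^*=(\sqrt{\pi_j})_j,\qquad b=B\xi^* .$$

Let $\mathcal K_k$ be the real span of $b,Zb,\dots,Z^{k-1}b$. If $\xi\in\mathcal K_n$, then $\xi^*-\xi=p(B)\xi^*$ for a polynomial $p$ as above. Since $|\lambda+z_j|\ge\lambda\sin\alpha$,

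$$|B\xi-b|\ge\frac{\lambda\sin\alpha}e\qquad(\xi\in\mathcal K_n).\tag{B.1}$$

In particular $\dim\mathcal K_n=n$, since otherwise $\mathcal K_n$ would be invariant under $B$ and would contain $\xi^*$. Choose an orthonormal basis $e_1,\dots,e_{2J}$ whose first $k$ vectors span $\mathcal K_k$ for each $k\le n$.

#### The game

For a linear isometry $Q:\mathbb R^{2J}\to\mathbb R^{2J+2n+2}$, let the two agents receive

$$R_1=-\tfrac\lambda2|x|^2-\langle x,\,Q(ZQ^{\mathsf T}y-b)\rangle,\qquad R_2=-\tfrac\lambda2|y|^2-\langle y,\,Q(ZQ^{\mathsf T}x-b)\rangle .$$

The linear part of $F$ is normal. Its eigenvalues are $\lambda$, the numbers $\lambda\pm z_j$, and their conjugates. All are nonzero, have modulus at most 1, and lie in the sector $|\arg z|\le\pi-\alpha$. By Section 2.3 the game is $\rho$-distorted monotone. Its unique equilibrium $(Q\xi^*,Q\xi^*)$ has norm $\sqrt2$.

#### The adversary

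We choose $Q$ while the method runs. After the $k$th query $(x^k,y^k)$, choose a unit vector $Qe_k$ orthogonal to the earlier columns and to both components of all queries so far. After the final profile $(x,y)$ is named, choose the remaining columns in the same way, orthogonal also to $x$ and $y$. The dimension is large enough for this.

Then $Q^{\mathsf T}x^k$ and $Q^{\mathsf T}y^k$ lie in $\mathcal K_{k-1}$. So the $k$th answer depends only on $Qe_1,\dots,Qe_k$, and all answers are consistent with the final $Q$.

The vector $\xi=Q^{\mathsf T}(x+y)/2$ lies in $\mathcal K_n$, and $Q^{\mathsf T}(F_1+F_2)(x,y)/2=B\xi-b$. By (B.1),

$$|F(x,y)|\ge\sqrt2\,|B\xi-b|\ge\frac{\sqrt2\,\sin\alpha}{10e}\,(n+1)^{-\gamma_c}.\qquad\blacksquare$$
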